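\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bbR}{{\mathbb R}}
\newcommand{\clC}{{\mathcal C}}
\newcommand{\clH}{{\mathcal H}}
\newcommand{\clJ}{{\mathcal J}}
\newcommand{\clN}{{\mathcal N}}
\newcommand{\clP}{{\mathcal P}}
\newcommand{\clQ}{{\mathcal Q}}
\newcommand{\clS}{{\mathcal S}}
\newcommand{\clX}{{\mathcal X}}
\newcommand{\bfC}{{\mathbf C}}
\newcommand{\fkD}{{\mathfrak D}}
\newcommand{\fkV}{{\mathfrak V}}
\newcommand{\fkX}{{\mathfrak X}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}

\begin{document}

\title[A short proof on FTH and ITH optimal control]
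{A short proof of Rodrigues' theorem on finite and infinite
time-horizon optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Rodrigues states that, along a suitable sequence of horizons,
finite time-horizon optimal costs converge to the infinite time-horizon one,
and the optimal pairs converge weakly on bounded time intervals to an infinite
time-horizon optimal pair. A short proof is given, in which both conclusions
come from one chain of inequalities. The proof assumes that trajectories can be
concatenated, that the cost has weakly compact sublevel sets, and that the value
function is finite at the initial state and controls the terminal penalty.
The original proof also needs the cost-to-go to tend to zero at late times
along finite time-horizon optimal trajectories. Here it only has to be bounded.
\end{abstract}

\maketitle

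\section{Introduction}
This note concerns the approximation of an infinite time-horizon (ITH) optimal
control problem by its finite time-horizon (FTH) truncations. Our aim is a
simpler proof of the theorem of Rodrigues~\cite[Thm.~2.13]{Rod22}, which treats
nonnegative integral costs and abstract dynamics that may be nonlinear and
unstable. Under seven assumptions, the theorem provides horizons~$T_n\to+\infty$
along which the FTH optimal costs tend to the ITH optimal cost and, on any given
bounded interval, a subsequence of the FTH optimal pairs tends weakly to an ITH
optimal pair.

The proof in~\cite{Rod22} begins with the dynamic programming principle and a
corollary of it. Next it obtains the convergence of the costs, by attaching ITH
optimal tails of vanishing cost to the FTH solutions. A further argument, based
on a weak continuity hypothesis for the state and control penalties, shows that
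a weak limit of these concatenations is optimal.

Our observation is that the cost of the tails does not have to be tracked. We
attach arbitrary tails of bounded cost, only to obtain an admissible weak limit.
We then estimate the cost of this limit on bounded intervals, which the tails
eventually leave. This one estimate gives the optimality of the limit and the
convergence of the costs together. No preliminary lemma is needed. Local
well-posedness, weak continuity of the penalties, and the existence of ITH
minimizers are no longer assumed, and the decay of the cost-to-go is relaxed to
boundedness.

The individual devices are known. The comparison with a truncated ITH pair and
the concatenation at an intermediate time are taken from~\cite{Rod22}; an earlier
argument for stable linear systems is in~\cite[Ch.~III, sect.~6.3]{Lions71}.
Using lower semicontinuity on bounded intervals and then exhausting the
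half-line is standard in ITH existence theory, for which we refer
to~\cite{Baum76,Balder83,DmiKuz05}. It plays the role of the liminf inequality in
the $\Gamma$-convergence approach to increasing horizons, developed for
control-affine {\sc ode}s in~\cite{DelFre25,DelFreAlv26}. For FTH approximations
of semilinear parabolic {\sc pde}s see, for instance, \cite[sect.~6]{CasKun26}.
These approximation results concern particular classes of equations. For the
abstract theorem, the only earlier proof we know is the one in~\cite{Rod22}.

\bigskip\noindent
{\bf Contents and notation.}
Section~\ref{S:ocp} contains the setting and the whole proof.
Section~\ref{S:remarks} compares our assumptions with the original ones. The two
examples in section~\ref{S:examples} concern the boundedness assumption and are
not needed for the proof. We conclude in section~\ref{S:final}.

We write~$\bbR_s\coloneqq(s,+\infty)$, denote the closure of an interval~$I$
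by~$\overline I$, and denote weak convergence by~$\rightharpoonup$. For
functions~$g_1,g_2$ on open intervals~$I_1,I_2$ with~$\sup I_1=\inf I_2$, the
concatenation~$g_1\ddagger g_2$ equals~$g_j$ on~$I_j$. The same symbol is applied
elementwise to sets of functions. Statements in~\cite{Rod22} are numbered as in
the arXiv version.

\section{Optimal control problems and their limit}\label{S:ocp}

\subsection{General setting}
We work in the framework of~\cite[sect.~2]{Rod22}. Let~$\clH$ be a real separable
Hilbert space and let~$\bfC\subseteq\bbR^M$ be closed and convex. Each open
interval~$I=(\iota_0,\iota_1)\subseteq\bbR_0$ carries a separable Banach
space~$\clX_I=\clX_I^y\times\clX_I^u$ of state-control
pairs~$x=(y,u)\colon I\to\clH\times\bbR^M$. For~$z\in\clH$, the set~$\fkX_I^z$ of
\emph{admissible} pairs consists of those~$x\in\clX_I$ that satisfy
\begin{equation}\notag
\dot y(t)=f(t,y(t),u(t)),\qquad u(t)\in\bfC,\qquad y(\iota_0)=z.
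\end{equation}
Two conventions are used tacitly in the proof in~\cite{Rod22}, and we use them
too. The equation is local in time, so that restrictions and continuous
concatenations of solutions are solutions. Also, the linear restriction
map~$\clX_{\bbR_s}\to\clX_{(s,r)}$ is bounded, hence weakly continuous. (By the
closed graph theorem, boundedness is automatic whenever norm convergence in these
spaces implies almost everywhere convergence of a subsequence.)

Given continuous functions~$\clQ,\clP\colon\clH\to\bbR$
and~$\clN\colon\bbR^M\to\bbR$, put
\begin{align*}
\clJ_I(x)&\coloneqq\tfrac12\int_I\bigl(\clQ(y(t))^2+\clN(u(t))^2\bigr)\,\rmd t,\\
\clJ_I^\clP(x)&\coloneqq
\begin{cases}
\clJ_I(x)+\tfrac12\clP(y(\iota_1))^2,&\iota_1<+\infty;\\
\clJ_I(x),&\iota_1=+\infty.
\end{cases}
\end{align*}
We use this notation also for pairs defined on an interval larger than~$I$.

\begin{problem}\label{Pb}
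Given~$(I,z)$, minimize~$\clJ_I^\clP$ over~$\fkX_I^z$.
\end{problem}

The ITH value function, or cost-to-go, is
\begin{equation}\notag
\fkV_t(z)\coloneqq\inf\{\clJ_{\bbR_t}(x)\mid x\in\fkX_{\bbR_t}^z\}\in[0,+\infty].
\end{equation}
Our first three assumptions are~\cite[Assums.~2.5, 2.7, and~2.9]{Rod22}.

\begin{assumption}\label{A:conc}
For each~$I$ we have~$\clX_I^y\subseteq\clC(\overline I,\clH)$. If an interior
point splits~$I$ into~$I_1$ and~$I_2$, then
$\clX_I^u=\clX_{I_1}^u\ddagger\clX_{I_2}^u$ and
$\clX_I^y=(\clX_{I_1}^y\ddagger\clX_{I_2}^y)\cap\clC(\overline I,\clH)$.
\end{assumption}

Thus admissible pairs can be restricted, and they can be concatenated when their
states agree at the junction.

\begin{assumption}\label{A:comp}
For all~$I$, $z$, and~$c>0$, the sublevel set
$\clS_I^z(c)\coloneqq\{x\in\fkX_I^z\mid\clJ_I(x)\le c\}$ is weakly compact
in~$\clX_I$.
\end{assumption}

In particular, these sets are weakly closed and, by the Eberlein--\v Smulian
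theorem, weakly sequentially compact.

\begin{assumption}\label{A:P}
There is a continuous nondecreasing~$\fkD\colon[0,+\infty)\to[0,+\infty)$,
with~$\fkD(0)=0$, such that~$\clP(z)^2\le\fkD(\fkV_t(z))$ for all~$t\ge0$
and~$z\in\clH$ with~$\fkV_t(z)<+\infty$.
\end{assumption}

From now on~$s\ge0$ and~$z\in\clH$ are fixed. The last assumption concerns only
these data.

\begin{assumption}\label{A:bound}
We have~$\fkV_s(z)<+\infty$. Moreover, there are a constant~$K<+\infty$, times
$s<T_n^\circ\le T_n<+\infty$ with~$T_n^\circ\to+\infty$, and
solutions~$x_n=(y_n,u_n)$ of Problem~\ref{Pb} for~$((s,T_n),z)$, such that
\begin{equation}\notag
\fkV_{T_n^\circ}(y_n(T_n^\circ))<K\qquad\text{for all }n\ge1.
\end{equation}
\end{assumption}

\subsection{The convergence theorem}

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:conc}--\ref{A:bound}, Problem~\ref{Pb} for~$(\bbR_s,z)$
has a solution~$\widehat x$ such that, along one subsequence of~$(x_n)$,
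\begin{gather}
\clJ^\clP_{(s,T_n)}(x_n)\longrightarrow\clJ_{\bbR_s}(\widehat x)=\fkV_s(z),
\label{conv-cost}\\
x_n|_{(s,r)}\rightharpoonup\widehat x|_{(s,r)}\quad\text{in }\clX_{(s,r)},
\quad\text{for every }r>s.\label{conv-pair}
\end{gather}
\end{theorem}

\begin{proof}
Write~$J_n\coloneqq\clJ^\clP_{(s,T_n)}(x_n)$, and
let~$x=(y,u)\in\fkX_{\bbR_s}^z$ have finite cost. The part of~$x$ before~$T_n$
competes with~$x_n$, and the part after~$T_n$ competes in the infimum
defining~$\fkV_{T_n}(y(T_n))$. So, by Assumption~\ref{A:P},
\begin{equation}\notag
J_n\le\clJ_{(s,T_n)}(x)+\tfrac12\clP(y(T_n))^2
\le\clJ_{\bbR_s}(x)+\tfrac12\fkD\bigl(\clJ_{\bbR_{T_n}}(x)\bigr).
\end{equation}
The last term tends to zero, since~$\clJ_{\bbR_{T_n}}(x)$ is the tail of a
convergent integral. Hence~$(J_n)$ is bounded and, $x$ being arbitrary,
$\limsup_nJ_n\le\fkV_s(z)$.

By Assumption~\ref{A:bound}, some admissible pair on~$\bbR_{T_n^\circ}$ starts
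at~$y_n(T_n^\circ)$ and costs less than~$K$. Attaching it
to~$x_n|_{(s,T_n^\circ)}$ gives a
pair~$w_n\in\clS_{\bbR_s}^z(K+\sup_mJ_m)$. By Assumption~\ref{A:comp} we can pass
to a subsequence with~$w_n\rightharpoonup\widehat x\in\fkX_{\bbR_s}^z$.
Since~$w_n=x_n$ on~$(s,r)$ as soon as~$T_n^\circ\ge r$, we
obtain~\eqref{conv-pair}.

Let~$r>s$ and~$c>\liminf_nJ_n$. Infinitely many of the pairs~$x_n|_{(s,r)}$ lie
in the weakly closed set~$\clS_{(s,r)}^z(c)$, so~$\clJ_{(s,r)}(\widehat x)\le c$.
Letting~$r\to+\infty$, and then~$c\downarrow\liminf_nJ_n$, we find
\begin{equation}\notag
\fkV_s(z)\le\clJ_{\bbR_s}(\widehat x)\le\liminf_nJ_n\le\limsup_nJ_n\le\fkV_s(z).
\end{equation}
Therefore~$\widehat x$ is optimal and~\eqref{conv-cost} holds.
\end{proof}

In place of boundedness, \cite[Assum.~2.10]{Rod22} requires the following decay
condition, for all initial data.
\begin{itemize}
\item[(D)] For each~$r>s$ there are times~$r\le T_n^\circ\le T_n<+\infty$,
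with~$T_n\to+\infty$, and solutions~$(y_n,u_n)$ of Problem~\ref{Pb}
for~$((s,T_n),z)$, such that~$\fkV_{T_n^\circ}(y_n(T_n^\circ))\to0$.
\end{itemize}

\begin{corollary}\label{C:Rod}
Suppose that Assumptions~\ref{A:conc}--\ref{A:P} and condition~{\rm(D)} hold, and
that~$\fkV_s(z)<+\infty$. Then~\eqref{conv-cost} and~\eqref{conv-pair} hold for
an ITH solution~$\widehat x$ and FTH solutions~$x_n$ whose horizons~$T_n>s$
increase strictly to~$+\infty$. For each~$r>s$, this sequence is as in~{\rm(D)}
once finitely many terms are dropped.
\end{corollary}

\begin{proof}
Put~$T_0\coloneqq s$. Given~$T_{n-1}$, apply~(D) with~$r=T_{n-1}+1$ and keep one
term~$(T_n,T_n^\circ,x_n)$ with~$\fkV_{T_n^\circ}(y_n(T_n^\circ))<\frac1n$. Then
Assumption~\ref{A:bound} holds with~$K=1$, and we take the subsequence given by
Theorem~\ref{T:main}.
\end{proof}

Corollary~\ref{C:Rod} contains~\cite[Thm.~2.13]{Rod22} in full. All its
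hypotheses are assumed there, the finiteness of~$\fkV_s(z)$ being part
of~\cite[Assum.~2.8]{Rod22}. The conclusion there consists of~\eqref{conv-cost}
and of~\eqref{conv-pair} for each given~$r$, with a subsequence and an optimal
limit that are allowed to depend on~$r$.

\section{Remarks on the assumptions}\label{S:remarks}

\subsection{The hypotheses that are not used}
Local well-posedness~\cite[Assum.~2.4]{Rod22} plays no role above. Neither does
the weak continuity of~$y\mapsto\clQ(y)$
and~$u\mapsto\clN(u)$ in~\cite[Assum.~2.6]{Rod22}, since the closedness of the
sublevel sets gives all the semicontinuity we need.
In~\cite[Assum.~2.8]{Rod22}, every ITH problem is required to have a solution,
and~$\fkV_t$ is required to have a continuous majorant which is independent
of~$t$ and vanishes at the origin. Of this we keep only~$\fkV_s(z)<+\infty$; the
existence of an ITH solution is one of the conclusions.

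\subsection{The choice of the horizons}
Assumption~\ref{A:bound} passes to subsequences, and the limit~$\fkV_s(z)$ does
not depend on the subsequence. So~\eqref{conv-cost} holds along the entire
sequence in that assumption.

The proof in~\cite{Rod22} starts from any sequence as in~(D) for one fixed~$r$,
for which~$T_n^\circ$ might stay bounded. The theorem does not require this case,
but we record that it follows from the same estimates, by the route taken
in~\cite{Rod22}. Choose the attached tails with costs tending to zero. Then
\begin{equation}\notag
\fkV_s(z)\le\clJ_{\bbR_s}(w_n)\le J_n+o(1)\le\fkV_s(z)+o(1).
\end{equation}
Hence~$J_n\to\fkV_s(z)$, and the weak limit~$\widehat x$ of a subsequence
of~$(w_n)$ lies in~$\clS_{\bbR_s}^z(c)$ for all~$c>\fkV_s(z)$. It is therefore
optimal, and~\eqref{conv-pair} holds for that~$r$.

\section{Examples}\label{S:examples}
In both examples~$s=0$, $\bfC=\bbR$, $\clX_I^u=L^2(I,\bbR)$, $\clN(u)=u$,
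and~$\clP=0$. Assumptions~\ref{A:conc} and~\ref{A:P} will be evident.

\subsection{A cost-to-go that is bounded but does not decay}\label{sS:nodecay}
In this example Theorem~\ref{T:main} applies, although~(D) fails and the
pairs~$w_n$ do not form a minimizing sequence. Take~$y=(a,b)\in\bbR^2$ and
\begin{equation}\notag
\dot a=1_{(0,1)}(t)\,u,\qquad\dot b=-a^2b,\qquad z=(1,2),\qquad
\clQ(a,b)=\sqrt2\,ab.
\end{equation}
Let~$\clX_I^y$ be the Hilbert space of locally absolutely continuous
functions~$y\colon\overline I\to\bbR^2$ with~$\dot y\in L^2(I,\bbR^2)$, with
squared norm~$|y(\iota_0)|^2+|\dot y|_{L^2}^2$. Along solutions,
\begin{equation}\label{ex-cost}
\clJ_{(\iota_0,T)}(y,u)=\tfrac12\int_{\iota_0}^Tu^2\,\rmd t
+\tfrac12b(\iota_0)^2-\tfrac12b(T)^2.
\end{equation}

\medskip\noindent
{\bf Verification of the assumptions.}
On a sublevel set, $u$ is bounded in~$L^2$, so~$a$ is uniformly bounded. Also~$ab$
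is bounded in~$L^2$, and thus so is~$\dot b=-a(ab)$. Hence the set is bounded
in~$\clX_I$. Weakly convergent sequences of states converge locally uniformly, so
the equations pass to the limit. The bound on the cost passes to the limit by
Fatou's lemma and the weak lower semicontinuity of the $L^2$-norm. This proves
Assumption~\ref{A:comp}. The control~$u=0$ is always admissible, so minimizers
exist and, by~\eqref{ex-cost}, $\fkV_t(a,b)\le\frac12b^2$. Since~$|b|$ is
nonincreasing, Assumption~\ref{A:bound} holds with~$K=3$ for
any~$T_n^\circ=T_n\to+\infty$.

\medskip\noindent
{\bf Failure of the decay.}
The control~$-1_{(0,1)}$ gives~$a(t)=\max\{1-t,0\}$. On every horizon~$T\ge1$,
finite or not, it costs~$\frac12+2(1-\rme^{-2/3})<\frac32$. Now let~$(a,b,u)$ be
optimal on~$(0,T)$, with~$1\le T<+\infty$. Then~\eqref{ex-cost}
gives~$b(T)^2>1$. Since~$b(T)^2=4\exp(-2\int_0^Ta^2\,\rmd t)$,
differentiating~\eqref{ex-cost} with respect to~$u$ yields
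\begin{equation}\notag
\dot a(t)=u(t)=-2b(T)^2\int_t^Ta(\tau)\,\rmd\tau,\qquad 0<t<1.
\end{equation}
If~$a(1)=0$, then~$a$ vanishes on~$[1,T]$ and solves~$\ddot a=2b(T)^2a$
on~$(0,1)$ with~$a(1)=\dot a(1^-)=0$. This contradicts~$a(0)=1$.
So~$a(1)\ne0$, and~$b$ tends to zero along every continuation from a
time~$t\in[1,T]$. Consequently
\begin{equation}\notag
\fkV_t(a(t),b(t))=\tfrac12b(t)^2>\tfrac12\qquad\text{for all }t\in[1,T],
\end{equation}
and~(D) fails. By~\eqref{ex-cost}, each such continued pair has total cost at
least~$2$, whereas~$\fkV_0(z)<\frac32$.

This is consistent with the discussion of the necessity of~(D)
in~\cite[sect.~3.3]{Rod22}, which is restricted to autonomous dynamics with a
continuous value function.

\subsection{A scalar linear equation}
The classical undetectable linear-quadratic problem shows that the bound in
Assumption~\ref{A:bound} cannot simply be omitted. Take~$\dot y=y+u$, $z\ne0$,
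$\clQ=0$, and~$\clX_I^y=W^{1,2}(I,\bbR)$. On a half-line~$I$, admissible pairs
satisfy
\begin{equation}\notag
2\clJ_I(y,u)=\int_I(\dot y-y)^2\,\rmd t=|y|_{W^{1,2}(I,\bbR)}^2+y(\iota_0)^2.
\end{equation}
The sublevel sets are closed and convex. They are bounded, by this identity on
half-lines and by variation of constants on bounded intervals. So
Assumption~\ref{A:comp} holds. The identity and the choice~$y(t)=z\rme^{-t}$ show
that~$0<\fkV_0(z)<+\infty$. However, every FTH problem is solved by~$u=0$ at zero
cost, so~\eqref{conv-cost} fails along every sequence of horizons.

\section{Concluding remarks}\label{S:final}
Under Assumptions~\ref{A:conc}--\ref{A:P}, with~$\fkV_s(z)$ finite, the last step
of the proof applies to any pair in~$\fkX_{\bbR_s}^z$ which is, on every bounded
interval, the weak limit of a sequence of FTH solutions with diverging horizons.
Every such pair is optimal. The hypothesis on the cost-to-go serves only to
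produce a limit that belongs to the space~$\clX_{\bbR_s}$, and this is why a
bound is enough.

\begin{thebibliography}{9}

\bibitem{Balder83}
E.~J. Balder.
An existence result for optimal economic growth problems.
\emph{J. Math. Anal. Appl.}, 95:195--213, 1983.

\bibitem{Baum76}
R.~F. Baum.
Existence theorems for Lagrange control problems with unbounded time domain.
\emph{J. Optim. Theory Appl.}, 19:89--116, 1976.

\bibitem{CasKun26}
E.~Casas and K.~Kunisch.
Infinite horizon optimal control problems with discount factors.
arXiv:2604.21577, 2026.

\bibitem{DelFre25}
M.~Della Rossa and L.~Freddi.
Pattern-preserving optimal control problems with increasing time horizon.
\emph{ESAIM Control Optim. Calc. Var.}, 31:102, 2025.

\bibitem{DelFreAlv26}
M.~Della Rossa, L.~Freddi, and T.~Alves Lima.
Pattern preservation in finite to infinite-horizon optimal control problems for
dissipative systems.
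arXiv:2602.14944, 2026.

\bibitem{DmiKuz05}
A.~V. Dmitruk and N.~V. Kuz'kina.
Existence theorem in the optimal control problem on an infinite time interval.
\emph{Math. Notes}, 78(4):466--480, 2005.

\bibitem{Lions71}
J.-L. Lions.
\emph{Optimal Control of Systems Governed by Partial Differential Equations}.
Springer, 1971.

\bibitem{Rod22}
S.~S. Rodrigues.
Remarks on finite and infinite time-horizon optimal control problems.
arXiv:2212.02238, 2022.

\end{thebibliography}

\end{document}
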